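# Strategic Per-Call Pricing Can Put a Ceiling on Test-Time Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time scaling laws suggest that failure on verifiable tasks falls polynomially as computation becomes cheaper. We show that this can be false when competing providers set linear prices. Our buyer values a solved task, purchases adaptively, and stops at the first verified success. Suppose that failure curves decay polynomially, that the models satisfy a tail-diversity condition, and that the rivals of some provider have a joint scaling exponent below one. Then failure is bounded away from zero in every pure or mixed equilibrium, however small serving costs become. The theorem assumes neither independence nor a parametric family. Under a nonsingular Gaussian copula whose correlations are at least the models' exponents, no finite number of providers removes this ceiling. An arbitrarily small independent upgrade to one of two identical models can create it. The threshold of one is sharp in two settings. The first consists of independent models with continuous computation and a log-concavity condition, where we also find the equilibrium exponent on both sides of the threshold. The second consists of symmetric Gaussian markets with whole calls and a large enough share of recognizably routine tasks.

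## 1 Introduction

Repeated sampling with a verifier turns computation into accuracy. Across tasks, failure after $k$ attempts often decays like $k^{-\kappa}$, and fitted exponents are commonly below one (Brown et al., 2024; Schaeffer et al., 2025). If computation were sold at cost, cheaper hardware would therefore drive failure to zero.

Users, however, pay prices that providers choose. Anonymous (2026) shows that repricing can turn a model upgrade into a loss of accuracy, and that equilibrium accuracy can stay below one at zero cost. That analysis covers pure equilibria among independent models, with a buyer who spends a fixed budget in one batch. Correlated failures, valuable unspent funds, and stopping after success are examined there numerically. This leaves a basic question open: when does competition pass a scaling law on to a buyer who purchases only what is worth its price?

Our main result is an accuracy ceiling governed by one number. Remove one provider, and measure the scaling exponent of the remaining models used together. If this exponent is below one for some provider, and the models are diverse with polynomial tails, then equilibrium failure has a positive lower bound that does not depend on costs.

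The threshold has a simple source. If rivals with joint exponent $\kappa$ charge a small price $p$, the buyer would abandon a fraction of tasks of order $p^{\kappa}$. A provider can serve those tasks at a high price, or compete on typical tasks for revenue of order $p$. When $\kappa<1$, the first option is worth more. The proof must show that this incentive lifts all prices together, although with dependent models there is in general no formula for demand and equilibria may be mixed.

We make three contributions. First, we prove the ceiling for all equilibria, for whole or divisible calls, and for buyers who may consult a router (Theorem 1). Second, we show that it can survive any number of correlated competitors and can be caused by a small upgrade (Corollaries 4 and 5). Third, we prove converses for regular independent models and for symmetric dependent markets with mostly routine tasks (Theorems 6 and 8). The results are theoretical, and they do not cover the fixed-budget buyer.

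## 2 Problem Formulation

**Failure Curves.** There are $m\ge2$ providers. A random task has solution times $T\in(0,\infty)^m$, where $T_j$ is the computation after which model $j$ first returns a verified solution. Computation is sold either continuously or in whole calls. In the second case each $T_j$ is an integer. The joint failure curve is

$$F(x)=\mathbb P(T_j>x_j\text{ for all }j).$$

We write $F_{-j}$ for this probability with the $j$th condition removed, and $F_j$ for the failure curve of model $j$ alone.

The latent-rate model of Anonymous (2026) is the case $T_j=E_j/\Lambda_j$, rounded up for whole calls. Here the $E_j$ are standard exponentials, independent of each other and of the rate vector $\Lambda$.

**Buyer and Providers.** A solved task is worth one. Provider $j$ has unit cost $c_j>0$ and posts a unit price $p_j\ge c_j$. Lowering all costs is thus equivalent to raising the value of a task.

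The buyer sees the prices. It may also see a finitely valued signal, such as a router's prediction, that depends arbitrarily on $T$. It then buys computation in any order until it succeeds or gives up. A policy with expected usage $D\in\mathbb R_+^m$ and failure probability $\phi$ has loss $p\cdot D+\phi$. Let $C(p)$ be the minimum loss, and let $D(p)$ and $\phi(p)$ describe a measurable choice of optimal, possibly randomized, policies.

An *equilibrium* consists of such a choice and independent random prices at which no provider can raise its expected profit $\mathbb E[(p_j-c_j)D_j(p)]$ by deviating. Prices are drawn independently of the task. Equilibria exist for whole calls and in the setting of Section 4.1 (Appendix A.2).

A market *has a ceiling* if there is $\delta>0$ such that $\mathbb E\phi(p)\ge\delta$ in every equilibrium, for every cost vector.

**Cross-Model Dependence.** For $A\ge1$ and $\theta\in(0,1)$, call a random vector $X$ *$(A,\theta)$-diverse* if, for all $x$,

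$$\mathbb P(X_i>x_i\text{ for all }i)^{1-\theta}\le A\max_j\mathbb P(X_i>x_i\text{ for all }i\ne j).\tag{1}$$

For solution times, this says that when joint failure is rare, removing *some* model makes it polynomially more likely. That model may depend on the allocation.

Independent models satisfy (1) with $A=1$ and $\theta=1/m$, because $F^{m-1}=\prod_jF_{-j}$. Two copies of one power-law model do not satisfy it. By taking limits, (1) extends to any product of upper half-lines. Diversity is therefore preserved by nondecreasing maps of the individual coordinates.

## 3 Equilibrium Analysis

### 3.1 The Accuracy Ceiling

**Theorem 1** (Accuracy ceiling). *Suppose that the following hold for some $A\ge1$, $a,b>0$, and $\theta,\kappa_*\in(0,1)$.*

- *(P) Polynomial tails: $\mathbb E[T_j^a+T_j^{-a}]\le A$ for all $j$, and $F(t\mathbf 1)\ge t^{-b}/A$ for $t\ge1$.*
- *(D) Diversity: $T$ is $(A,\theta)$-diverse.*
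- *(R) Rival exponent below one: for some provider $k$, $F_{-k}(t\mathbf 1)\ge t^{-\kappa_*}/A$ for $t\ge1$.*

*Then the market has a ceiling. The bound $\delta$ depends only on $(m,A,a,b,\theta,\kappa_*)$, and not on costs or the buyer's signal.*

The proof uses two lemmas. The first replaces an explicit solution of the buyer's problem and is proved in Appendix A.1.

**Lemma 2** (Buyer bounds). *Fix prices $p$ and let $Y=\min_jp_jT_j$.*

*(a) $\mathbb E\min(1,Y)\le C(p)\le(m+1)\,\mathbb E\min(1,Y)$.*

*(b) $C(q,p_{-j})\le C(p)+(q-p_j)D_j(p)$ for all $q>0$. In particular, $D_j$ is nonincreasing in $p_j$.*

*(c) $\phi(p)\ge\mathbb P(Y>t)-e^{1-t}$ for all $t\ge1$.*

*(d) For whole calls, $p_jD_j(p)\le(2m+2)\int_{p_j/(2m+2)}^\infty\mathbb P(Y>t)\,dt$, and $D_j(p)=0$ if $p_j>1$.*

By (a), failure at marginal-cost prices tends to zero with the costs. The ceiling is therefore caused by pricing.

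The second lemma shows that providers cannot destroy diversity by randomizing their prices.

**Lemma 3** (Independent scaling). *Let $X$ be positive and $(A,\theta)$-diverse, with $\theta\le1/m$. Let $\xi_1,\dots,\xi_m$ be positive, and independent of each other and of $X$. Then $(\xi_jX_j)_j$ is $\big((4/\theta)^mA,\ \theta/4\big)$-diverse.*

The restriction $\theta\le1/m$ loses nothing, since (1) weakens as $\theta$ decreases.

*Proof.* Represent $\xi_j$ as $h_j(E_j)$, with $h_j$ nondecreasing and $E_j$ independent standard exponentials. Fix thresholds $x$. For $z\in(0,\infty)^m$, put $|z|=\sum_iz_i$ and

$$Q(z)=\mathbb P(h_i(z_i)X_i>x_i\text{ for all }i).$$

Define $Q_{-j}$ by removing the $j$th condition. We must compare $S=\mathbb EQ(E)$ with $M=\max_j\mathbb EQ_{-j}(E)$.

Let $\Psi=\sup_ze^{-|z|}Q(z)\le1$ and $\beta=\theta/4$. Then

$$S\le\int\min(\Psi,e^{-|z|})\,dz\le\Psi^{1-\beta}\int e^{-\beta|z|}\,dz=\beta^{-m}\Psi^{1-\beta}.$$

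Since $Q_{-j}$ is nondecreasing, $M\ge e^{-|z|+z_j}Q_{-j}(z)$ for all $j$ and $z$. Choose $j$ first to maximize $z_j$, and then to attain the maximum in (1). This gives

$$M\ge e^{-(1-\theta)|z|}Q(z),\qquad M\ge A^{-1}e^{-|z|}Q(z)^{1-\theta}.$$

Taking the geometric mean and then the supremum over $z$ yields $\Psi^{1-2\beta}\le\sqrt A\,M$. Hence $S^{1-\beta}\le\beta^{-m}\Psi^{1-2\beta}\le\beta^{-m}AM$. □

*Proof of Theorem 1.* Fix an equilibrium. Probabilities now include the random prices, and $\lesssim$ hides constants that depend only on the listed parameters. Define

$$S(t)=\mathbb P(p_iT_i>t\text{ for all }i),\qquad I=\int_0^1S(t)\,dt\in(0,1],\qquad L=\log(e/I).$$

Define $S_{-j}$ and $I_{-j}$ by removing provider $j$. By Lemma 2(a), $\mathbb EC(p)\le(m+1)I$.

*Step 1: No provider is much more valuable than the buyer's loss.* Fix $j$ and let $\bar C(q)=\mathbb EC(q,p_{-j})$. At a price $q\ge2c_j$, at least half of revenue is profit. Equilibrium profit is at most $\mathbb EC(p)$, so $q\,\mathbb ED_j(q,p_{-j})\le2(m+1)I$. Lemma 2(b) gives

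$$\bar C(2q)\le\bar C(q)+2(m+1)I\qquad(q\ge2c_j).\tag{2}$$

Start from $q_0=\max(2c_j,I^{1+1/a})$. We have $\bar C(2c_j)\le\mathbb EC(2p)\le2\,\mathbb EC(p)$. By Lemma 2(a) and (P),

$$\bar C(I^{1+1/a})\le(m+1)\big[I+\mathbb P(T_j>I^{-1/a})\big]\le(m+1)(1+A)I.$$

Thus $\bar C(q_0)\lesssim I$. After $O(L)$ doublings we reach a price $q_1\ge I^{-1/a}$. There, Lemma 2(a) and (P) give

$$\bar C(q_1)\ge I_{-j}-\mathbb P(q_1T_j<1)\ge I_{-j}-AI.$$

Summing (2) over the doublings proves

$$I_{-j}\lesssim IL\qquad\text{for every }j.\tag{3}$$

*Step 2: The loss cannot come mainly from rare tasks.* For $t\le1$, (3) gives $S_{-j}(t)\le I_{-j}/t\lesssim IL/t$. By Lemma 3, the vector $(p_jT_j)_j$ is diverse with constants that do not depend on the equilibrium. So there are constants $A_1\ge1$ and $\gamma\in(0,1)$ with

$$S(t)\le A_1(IL/t)^{1+\gamma}\qquad(0<t\le1).$$

Put $N=(4A_1L^{1+\gamma}/\gamma)^{1/\gamma}\ge1$. The right-hand side integrates to $I/4$ over $[NI,\infty)$. Splitting the integral that defines $I$ at $I/2$ and $NI$ gives

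$$I\le I/2+NI\,S(I/2)+I/4.$$

Therefore $S(I/2)\ge1/(4N)$.

*Step 3: Prices leave a profitable residual market.* Let $H=(8mAN)^{1/a}$. By (P), $\mathbb P(\max_jT_j>H)\le1/(8N)$. Combining this with Step 2,

$$\mathbb P\big(p_j>I/(2H)\text{ for all }j\big)\ge\frac1{8N}.\tag{4}$$

Prices are independent of the task, so (R) implies

$$I_{-k}\ge S_{-k}(1)\ge\frac1{8NA}\Big(\frac I{2H}\Big)^{\kappa_*}.$$

Both $N$ and $H$ are constant multiples of fixed powers of $L$. Comparing with (3), we find that $I^{-(1-\kappa_*)}$ is at most a constant times a fixed power of $\log(e/I)$. Since $\kappa_*<1$, it follows that $I$ is bounded below by a positive constant.

*Step 4: The buyer gives up on some tasks.* Now $1/I$, $N$, and $H$ are all bounded. By (4) and (P), $S(t)\ge\varepsilon t^{-b}$ for all $t\ge1$ and some constant $\varepsilon>0$. Lemma 2(c) gives $\mathbb E\phi(p)\ge\varepsilon t^{-b}-e^{1-t}$. This is positive for a sufficiently large constant $t$. □

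### 3.2 Correlated Difficulty and the Number of Providers

Latent rates have a *Gaussian copula* if each $1/\Lambda_j$ is a nondecreasing function of $Z_j$, where $Z\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is a correlation matrix. The variable $Z_j$ measures how hard the task is for model $j$.

**Corollary 4** (Entry need not remove the ceiling). *Let the latent rates have finite means and a Gaussian copula with nonsingular $\Sigma$. Suppose that $\mathbb P(\Lambda_j\le y)=y^{\kappa_j+o(1)}$ as $y\downarrow0$, with $0<\kappa_j\le\kappa$, and that all correlations are at least $\rho\ge0$. The market has a ceiling if*

$$(m-1)\kappa<1+(m-2)\rho.\tag{5}$$

*In particular, if $\kappa\le\rho$, it has a ceiling for every $m\ge2$.*

Appendix B verifies (P), (D), and (R). The last claim follows from (5) because $\rho<1$.

With equal correlations and exponents, each added model contributes less to the joint exponent, which never exceeds $\kappa/\rho$. The bound $\delta$ depends on $m$ and $\Sigma$. Entry may therefore raise the ceiling even when it cannot remove it.

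### 3.3 Model Improvement and the Scaling Law

**Corollary 5** (An upgrade can end scaling). *Let $\Lambda$ and $\Xi$ be independent rates with finite means and failure curves $x^{-\kappa+o(1)}$ and $x^{-d+o(1)}$, where $0<\kappa<1$ and $d>0$. Consider two providers with equal cost $c$ and a buyer with no signal.*

*(a) If both providers have rate $\Lambda$, pricing at cost is an equilibrium, and its failure probability is at most $c^{\kappa-o(1)}$ as $c\to0$.*

*(b) If provider 1 improves its rate to $\Lambda+\varepsilon\Xi$, for any $\varepsilon>0$, the market has a ceiling.*

*Proof.* In (a), failure depends only on $x_1+x_2$, so a provider who raises its price sells nothing. Lemma 2(a) gives $\phi\le3\int_0^1F_1(t/c)\,dt=c^{\kappa+o(1)}$.

For (b), first take continuous computation. Let $F_0$ and $G$ be the failure curves of $\Lambda$ and $\varepsilon\Xi$. Fix $0<\beta<d/(\kappa+d)$, so that $G\le A(F_0G)^\beta$ for some $A$. Then

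$$F(x)=F_0(x_1+x_2)G(x_1)\le A\,F_{-1}(x)F_{-2}(x)^\beta\le A\max_jF_{-j}(x)^{1+\beta},$$

which gives (D). Condition (R) holds for $k=1$. Condition (P) follows from the power laws and the finite means. Rounding solution times up preserves all three conditions. □

The upgrade raises the success rate on every task. Even so, the ratio of new to old equilibrium failure diverges as computation becomes cheap.

## 4 Sharpness of the Threshold

### 4.1 Independent Models

Call a latent rate *regular with exponent $\kappa>0$* if it has a density $\lambda^{\kappa-1}g(\lambda)$, where $g$ is log-concave and $g(0+)>0$. Gamma rates are regular. So is $-\log(1-q)$ for $q\sim\mathrm{Beta}(\kappa,b)$ with $\kappa\le1$, because $(1-e^{-\lambda})/\lambda$ is log-convex. Beta distributions are a standard model for pass@$k$ (Levi, 2024; Kazdan et al., 2025).

We also allow an open model, indexed by $0$, that is sold at cost. Set $\kappa_0=0$ if there is none. Define

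$$K=\sum_{j\ge0}\kappa_j,\qquad\kappa_*=K-\max_{j\ge1}\kappa_j.$$

**Theorem 6** (Equilibrium scaling exponent). *Suppose that computation is continuous, the buyer has no signal, and all rates are independent and regular. Let the costs be fixed positive multiples of $c$. As $c\to0$, uniformly over pure and mixed equilibria,*

$$\mathbb E\phi(p)=\begin{cases}\Theta(c^{\kappa_0})&\text{if }\kappa_*<1,\\ O(c)&\text{if }\kappa_*=1,\\ \Theta(c^{K})&\text{if }\kappa_*>1.\end{cases}\tag{6}$$

*In particular, without an open model, the market has a ceiling if and only if $\kappa_*<1$.*

The proof is in Appendix C. Marginal-cost pricing gives failure $\Theta(c^K)$. Away from the threshold, the buyer therefore receives either all of the strategic providers' exponents or none of them.

For example, take three strategic providers with exponent $0.3$ each. An open model with exponent $0.35$ gives an equilibrium exponent of $0.35$. An open model with exponent $0.45$ gives $1.35$.

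The constant in the proof of Theorem 1 is very small, but actual ceilings can bind at ordinary accuracy levels.

**Proposition 7** (Exact ceiling). *In Theorem 6, let the $m$ providers have equal costs and identically distributed Gamma rates of shape $\kappa$, with no open model. For small $c$, the equilibrium prices are unique, pure, and symmetric. If $(m-1)\kappa<1$, then*

$$\lim_{c\to0}\phi=\left(\frac{\kappa}{1-(m-1)\kappa}\right)^{m\kappa/(1-m\kappa)},\tag{7}$$

*where the right-hand side is read as $e^{-m}$ when $m\kappa=1$.*

At $\kappa=0.3$, limiting failure is $28.1\%$ with two providers, $7.5\%$ with three, and $0.14\%$ with four. With five providers it is zero.

### 4.2 Dependent Models

Consider whole calls and equal costs $c<1$. A fraction $\eta>0$ of tasks has exchangeable solution times $T$. The remaining tasks are *routine*: every model solves them in one call. The buyer's signal reveals only the class of the task. Call this the *$\eta$-market*. An equilibrium is *symmetric* if all providers use the same price distribution.

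**Theorem 8** (Converse under dependence). *Suppose that $\mathbb E\prod_{i=1}^{m-1}T_i^{s/(m-1)}<\infty$ for some $s>1$. There is $\eta_0>0$, independent of $c$, such that for $\eta\le\eta_0$, symmetric equilibria of the $\eta$-market exist and all satisfy $\mathbb E\phi(p)\le\mathbb EC(p)=O(c)$.*

*In particular, let $T$ come from the rates of Corollary 4, with identical marginals of exponent $\kappa$ and all correlations equal to $\rho\in[0,1)$.*

*(a) If $(m-1)\kappa<1+(m-2)\rho$, the $\eta$-market has a ceiling for every $\eta>0$.*

*(b) If $(m-1)\kappa>1+(m-2)\rho$ and $\eta$ is sufficiently small, every symmetric equilibrium has failure $O(c)$.*

The proof is in Appendix D. Above the threshold, enough competition for routine tasks keeps the buyer's total loss proportional to cost. Below it, any positive share of hard tasks sustains a ceiling.

## 5 Related Work

**Test-Time Scaling.** Brown et al. (2024) document power laws for repeated sampling. Levi (2024) and Schaeffer et al. (2025) trace them to the lower tail of per-task success probabilities. These laws relate accuracy to computation. We study how accuracy depends on the cost of computation once providers choose prices.

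**Competition among Model Providers.** The closest work is Anonymous (2026), from which we take the latent-rate market and the question of upgrades under repricing. Its zero-cost ceiling requires $-xF_j'(x)/F_j(x)$ to attain its supremum, and its positive-cost theorem follows one local branch of pure equilibria. Our ceiling concerns a different buyer, arises from tail exponents, allows dependence, and holds in every equilibrium.

Mahmood (2024) studies two firms that set per-prompt prices in sequence, with users who prompt repeatedly until satisfied. Artola Velasco et al. (2026) let providers choose test-time computation. Huang et al. (2026) analyze closed and open models under logit demand. Jagadeesan et al. (2023) show that better representations can lower welfare under competition. To our knowledge, the threshold on the rivals' scaling exponent has not appeared before.

**Search and Differentiated Products.** Chawla et al. (2026) study a single seller who prices inspections. Our demand formula for independent models is an instance of Weber's (1992) prevailing-charge argument, and parallels the reduction of search to discrete choice by Armstrong (2017) and Choi et al. (2018). That tails of taste distributions govern markups is known from Sattinger (1984) and Gabaix et al. (2016). Chen and Riordan (2015) study dependent tastes through copulas. Theorem 1 does not rely on a discrete-choice representation.

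**Proof Techniques.** The doubling argument in Step 1 is familiar from item pricing (Balcan et al., 2008). Condition (1) is in the spirit of the asymptotic independence of Ledford and Tawn (1996). Appendix B uses the standard quadratic program for Gaussian tails (Hashorva and Hüsler, 2003). Appendix D uses the undercutting and highest-price arguments of Varian (1980).

## 6 Discussion and Conclusion

A scaling law measured on a model need not describe the market in which the model is sold. For diverse models with polynomial tails, linear pricing puts a ceiling on accuracy whenever some provider's rivals have a joint exponent below one. For regular independent models, raising the largest strategic exponent leaves the equilibrium exponent unchanged away from the threshold, while improving its rivals can make it jump. Evaluations of ensembles could therefore usefully report the exponent with each model left out.

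The analysis has limits. Tail conditions extrapolate beyond any finite experiment. The two converses need their stated restrictions, and we do not claim that rival exponents above one always suffice. We also assume a perfect verifier, a common task value, and linear prices. Access fees and success fees lead to different games, to which the ceiling need not apply.

## References

Anonymous. Better models can reduce accuracy under strategic pricing. Submission to ICLR 2027, 2026.

M. Armstrong. Ordered consumer search. *Journal of the European Economic Association*, 15(5), 2017.

A. Artola Velasco, D. Rontogiannis, S. Tsirtsis, and M. Gomez-Rodriguez. Test-time compute games. arXiv:2601.21839, 2026.

M.-F. Balcan, A. Blum, and Y. Mansour. Item pricing for revenue maximization. In *ACM Conference on Electronic Commerce*, 2008.

B. Brown et al. Large Language Monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787, 2024.

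S. Chawla, D. Christou, T. Dang, and Z. Huang. Pricing Pandora's boxes: Revenue maximization in sequential information acquisition. arXiv:2607.23359, 2026.

Y. Chen and M. H. Riordan. Prices, profits, and preference dependence. *Journal of Industrial Economics*, 63(4), 2015.

M. Choi, A. Y. Dai, and K. Kim. Consumer search and price competition. *Econometrica*, 86(4), 2018.

X. Gabaix, D. Laibson, D. Li, H. Li, S. Resnick, and C. G. de Vries. The impact of competition on prices with numerous firms. *Journal of Economic Theory*, 165, 2016.

E. Hashorva and J. Hüsler. On multivariate Gaussian tails. *Annals of the Institute of Statistical Mathematics*, 55, 2003.

D. Huang, S. Jiang, B. Wu, and X. Xu. When money cannot buy compute: Model design, competition and subsidies in the LLM market. arXiv:2612.28958, 2026.

M. Jagadeesan, M. I. Jordan, J. Steinhardt, and N. Haghtalab. Improved Bayes risk can yield reduced social welfare under competition. In *NeurIPS*, 2023.

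S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

J. Kazdan et al. Efficient prediction of pass@k scaling in large language models. arXiv:2510.05197, 2025.

A. W. Ledford and J. A. Tawn. Statistics for near independence in multivariate extreme values. *Biometrika*, 83(1), 1996.

N. Levi. A simple model of inference scaling laws. arXiv:2410.16377, 2024.

R. Mahmood. Pricing and competition for generative AI. In *NeurIPS*, 2024.

J. Nash. Non-cooperative games. *Annals of Mathematics*, 54(2), 1951.

M. Sattinger. Value of an additional firm in monopolistic competition. *Review of Economic Studies*, 51(2), 1984.

R. Schaeffer et al. How do large language monkeys get their power (laws)? arXiv:2502.17578, 2025.

L. K. Simon and W. R. Zame. Discontinuous games and endogenous sharing rules. *Econometrica*, 58(4), 1990.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41(2), 1962.

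H. R. Varian. A model of sales. *American Economic Review*, 70(4), 1980.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.

## A The Buyer's Problem

### A.1 Proof of Lemma 2

(a) Success requires a payment of at least $Y$, and giving up costs one. This proves the lower bound.

For the upper bound, use the *equal-spending schedule*. As $t$ rises from zero to one, bring the purchase from each provider up to $t/p_j$, rounded down for whole calls. Then give up. If $Y\le1$, this schedule succeeds after paying at most $mY$. Otherwise it loses at most $m+1$.

(b) Use the policy that is optimal at $p$ when prices are $(q,p_{-j})$. Applying the resulting inequality in both directions gives monotonicity.

(c) Let $\Pi$ be the total payment under the optimal policy. Modify the policy to give up just before its payment would exceed $t\ge0$. This changes the outcome only when $\Pi>t$. On that event it saves at least $\Pi-t$ and loses at most one. Optimality implies

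$$g(t):=\mathbb E(\Pi-t)_+\le\mathbb P(\Pi>t).$$

The right-hand side equals $-g'(t)$ almost everywhere, and $g(0)\le1$. Thus $g(t)\le e^{-t}$, and $\mathbb P(\Pi>t)\le g(t-1)\le e^{1-t}$ for $t\ge1$. The buyer fails whenever $\Pi\le t<Y$.

(d) Let $\mathcal E$ be the event that $j$ is called. Let $R$ be the loss incurred from the first such call onward, with $R=0$ outside $\mathcal E$. Then $R\ge p_j\mathbf 1_{\mathcal E}$ and $p_jD_j(p)\le\mathbb ER\le1$.

The buyer could give up just before that call, so $\mathbb ER\le\mathbb P(\mathcal E)$. Hence $D_j(p)=0$ if $p_j>1$.

It could also switch to equal spending at that point, skipping calls already made. With $t_0=p_j/(2m+2)$, this gives

$$\mathbb ER\le(m+1)\,\mathbb E[Y\mathbf 1_{\mathcal E}]\le(m+1)\big[t_0\mathbb P(\mathcal E)+\mathbb E(Y-t_0)_+\big]\le\tfrac12\mathbb ER+(m+1)\,\mathbb E(Y-t_0)_+.$$

Rearranging proves the claim. □

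### A.2 Existence

**Optimal Policies.** Before success, the buyer observes only its signal and failures. For each signal, a pure policy is therefore a schedule and a quitting time $\tau\in[0,\infty]$. A schedule is a sequence of calls, or a nondecreasing path $x(s)$ with $\sum_jx_j(s)=s$. These policies form a compact space under locally uniform convergence of schedules and convergence of $\tau$.

Conditional on the signal, $D_j=\int_0^\tau F(x(s))\,dx_j(s)$, with a sum in the case of whole calls. Also $\phi=F(x(\tau))$, which is zero if $\tau=\infty$. Both quantities are lower semicontinuous in the policy because $F$ is lower semicontinuous. Optimal policies thus exist. The function $C$ is concave and bounded, and hence continuous at positive prices.

Suppose that $p^n\to p>0$ and that optimal outcomes $(D^n,\phi^n)$ converge to $(D^*,\phi^*)$. A limit policy has $(D,\phi)\le(D^*,\phi^*)$, while $p\cdot D^*+\phi^*=C(p)$. So equality holds in every coordinate. With randomization, the optimal usage vectors therefore form a correspondence with nonempty convex values and closed graph, bounded by $D_j\le1/c_j$.

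**Equilibria.** Suppose that prices above some $\bar p\ge\max_jc_j$ sell nothing. This holds for whole calls by Lemma 2(d), and in Section 4.1 by (10) below. We follow the limiting argument of Simon and Zame (1990).

Take mixed equilibria on increasingly fine grids in $[c_j,\bar p]$. In a symmetric market, symmetrize the buyer's choice and take symmetric equilibria, which exist in finite symmetric games (Nash, 1951). Along a subsequence, the laws of $(p,D)$ converge weakly on the compact graph of the correspondence.

The limiting prices are independent, and they are identically distributed in the symmetric case. Set $D(p)=\mathbb E[D\mid p]$, which is almost surely optimal by convexity. On the remaining null set, use any measurable optimal choice. The grid profits converge to the resulting profits $\pi_j$.

For $c_j<q'<q\le\bar p$, Lemma 2(b) gives, for any optimal choices,

$$D_j(q,p_{-j})\le\frac{C(q,p_{-j})-C(q',p_{-j})}{q-q'}\le D_j(q',p_{-j}).$$

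Apply the right inequality to grid deviations that converge to $q'$. Pass to the limit using the continuity of $C$, and then apply the left inequality. This gives $\pi_j\ge(q'-c_j)\,\mathbb ED_j(q,p_{-j})$. Letting $q'\uparrow q$ shows that no deviation is profitable.

## B Gaussian Difficulty

**Orthant Bounds.** For $z\in[-\infty,\infty)^m$, let $y$ minimize $y^\top\Sigma^{-1}y$ subject to $y\ge z$. Write $r^2$ for the minimum, and put $\lambda=\Sigma^{-1}y$. For every $\varepsilon>0$ there is $b_\varepsilon>0$, independent of $z$, such that

$$b_\varepsilon e^{-(1+\varepsilon)r^2/2}\le\mathbb P(Z>z)\le e^{-r^2/2}.\tag{8}$$

For the lower bound, integrate the density over $y+(0,1)^m$. For the upper bound, optimality of $y$ shows that $Z>z$ implies $\lambda\cdot Z\ge r^2$, and $\lambda\cdot Z\sim\mathcal N(0,r^2)$.

**Diversity.** Choose $j$ to maximize $|\lambda_j|$. Then $r^2=\lambda^\top\Sigma\lambda\le m^2\lambda_j^2$. Remove the $j$th constraint and optimize $y_j$ alone. The quadratic form falls by

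$$\frac{\lambda_j^2}{(\Sigma^{-1})_{jj}}\ge\beta r^2,\qquad\beta=\frac1{m^2\max_i(\Sigma^{-1})_{ii}}\in(0,1).$$

Using (8) with $\varepsilon=\beta$, we obtain $\mathbb P(Z_{-j}>z_{-j})\ge b_\beta\,\mathbb P(Z>z)^{1-\beta^2}$. So $Z$ is diverse, and hence so is $(1/\Lambda_j)_j$. Lemma 3 shows that $(E_j/\Lambda_j)_j$ is diverse, and rounding up preserves this property.

**Proof of Corollary 4.** It remains to check (P) and (R). The moments in (P) are finite for $0<a<\min(1,\kappa_1,\dots,\kappa_m)$.

By the assumption on the marginals, there is $z(t)$ with $z(t)^2=(2\kappa+o(1))\log t$ such that $Z_i>z(t)$ implies $\Lambda_i\le1/t$. If also $E_i>1$, then $T_i>t$.

Slepian's (1962) inequality states that upper orthant probabilities of a centered Gaussian vector with unit variances are nondecreasing in its correlations. To bound such a probability from below for any $n$ models, we may thus set all correlations to $\rho$. The point $z\mathbf 1$ then has quadratic form $nz^2/(1+(n-1)\rho)$. By (8), these $n$ models all fail at computation $t$ with probability at least

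$$t^{-n\kappa/(1+(n-1)\rho)-o(1)}.$$

Taking $n=m$ completes (P). Taking $n=m-1$ gives (R) under (5). □

## C Independent Models

In this appendix, $\lesssim$ and $\asymp$ hide constants that are independent of $c$ and of the equilibrium. We take $c$ to be small.

### C.1 Regular Rates

Let $f_j=-\log F_j$ and $w_j=1/f_j'$. Since $g_j$ is log-concave and the density is integrable, $g_j$ is bounded and decays at least exponentially. Rescale each provider's unit so that $f_j'(0)=\mathbb E\Lambda_j=1$. This changes costs by constant factors.

Dominated convergence gives, for $n=0,1,2$,

$$x^{\kappa_j+n}\,\mathbb E[\Lambda_j^ne^{-\Lambda_jx}]\to\Gamma(\kappa_j+n)g_j(0+)\qquad(x\to\infty).$$

The derivative $w_j'(x)$ is the variance of $\Lambda_j$ divided by its squared mean, both conditional on failure at $x$. Hence $F_j(x)\asymp(1+x)^{-\kappa_j}$, $w_j(x)\asymp1+x$, and $w_j'(x)\asymp1$.

We also have $w_j'\le1/\kappa_j$, by the crossing argument of Karlin and Novikoff (1963). Let $\Delta$ be the conditional density minus the Gamma density with shape $\kappa_j$ and the same mean. The ratio of these densities is log-concave, so $\Delta$ is positive only on an interval. Since $\Delta$ integrates to zero against affine functions, either $\Delta=0$ or this interval has finite endpoints $\alpha<\beta$. In the latter case,

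$$\int\lambda^2\Delta(\lambda)\,d\lambda=\int(\lambda-\alpha)(\lambda-\beta)\Delta(\lambda)\,d\lambda\le0.$$

So the conditional variance is at most that of the Gamma law, which proves the bound.

Define $W_j=w_j(T_j)>1$, with survival function $G_j$ and continuous density $u_j$ on $(1,\infty)$. At $w=w_j(x)$, we have

$$G_j(w)\asymp w^{-\kappa_j},\qquad u_j(w)\asymp w^{-\kappa_j-1},\qquad\frac{w\,u_j(w)}{G_j(w)}=\frac1{w_j'(x)}\ge\kappa_j.\tag{9}$$

For Gamma rates, $G_j(w)=\min(1,w^{-\kappa_j})$.

### C.2 Demand

Along any schedule, an increment $dx_j$ contributes $F(x)\,dx_j$ to expected usage. It yields the first success with probability $F(x)f_j'(x_j)\,dx_j$. Therefore

$$D_j=\mathbb E[W_j\mathbf 1\{j\text{ supplies the first success}\}].$$

The loss is consequently at least $\mathbb E\min(1,\min_jp_jW_j)$. Equality holds exactly when, almost surely, the minimizing provider supplies the success if $\min_jp_jW_j<1$, and the buyer gives up otherwise.

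One schedule attains equality: raise a level $y$ up to one while maintaining $p_jw_j(x_j)=\max(y,p_j)$. Ties have probability zero, so all optimal policies have the same usage and the same failure probability.

Fix the price distributions of $j$'s rivals, including the open model, and put $V_j(y)=\mathbb E\prod_{i\ne j}G_i(y/p_i)$. Provider $j$'s expected usage at price $q$ is

$$d_j(q)=\int_1^{1/q}w\,u_j(w)V_j(qw)\,dw\quad(q<1),\qquad d_j(q)=0\quad(q\ge1).\tag{10}$$

Profit is continuous, and positive on $(c_j,1)$. So every price in an equilibrium support is a best response and lies in $(c_j,1)$. By (9),

$$\phi(p)=\prod_jG_j(1/p_j)\asymp\prod_jp_j^{\kappa_j},\qquad G_i(y/p_i)\lesssim y^{-\kappa_i}G_i(1/p_i)\quad(0<y\le1).\tag{11}$$

### C.3 Proof of Theorem 6

**Below the Threshold.** Let $\kappa_*<1$. Suppose that provider $j$ faces

$$V_j(y)\lesssim y^{-\kappa_*}V_j(1)\qquad(0<y\le1).\tag{12}$$

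Its revenue then satisfies $qd_j(q)\lesssim V_j(1)\,\mathbb E[\min(1,qW_j)^{1-\kappa_*}]$, and the expectation tends to zero with $q$. When $c_j\le1/4$, its profit at price $1/2$ is at least $V_j(1)\,\mathbb P(W_j\le2)/4$. So all its best responses exceed a positive constant.

By (11), condition (12) holds for a strategic provider $k$ with the largest exponent. Once $p_k\gtrsim1$, we have $G_k(y/p_k)\le1\lesssim G_k(1/p_k)$. Hence (12) also holds for every other strategic provider. All strategic prices are therefore of order one, and (11) gives failure $\Theta(c^{\kappa_0})$.

**At and Above the Threshold.** Let $\kappa_*\ge1$. Let $\bar q$ be the highest price in any strategic provider's support, and let it belong to provider $j$. If the open model's price exceeds $\bar q$, then all prices are $\Theta(c)$ and (11) finishes the proof.

Otherwise, put $\nu=K-\kappa_j\ge\kappa_*$. By (9), $y^\nu V_j(y)$ is nonincreasing for $y\ge\bar q$. For $q<\bar q$,

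$$d_j(q)-d_j(\bar q)=\int_1^{1/\bar q}wu_j(w)\big[V_j(qw)-V_j(\bar qw)\big]dw+\int_{1/\bar q}^{1/q}wu_j(w)V_j(qw)\,dw.$$

Since $\bar q$ is a best response, the left-hand side is at most $d_j(\bar q)(\bar q-q)/(q-c_j)$ for $q>c_j$. For each $w>1$, the bracket is nonnegative, and it is at least $[(\bar q/q)^\nu-1]V_j(\bar qw)$ once $qw\ge\bar q$.

Divide by $d_j(\bar q)(1-q/\bar q)$ and let $q\uparrow\bar q$. Fatou's lemma gives

$$\frac{\bar q}{\bar q-c_j}\ge\nu+\frac{u_j(1/\bar q)V_j(1)}{\bar q^{\,2}d_j(\bar q)}.\tag{13}$$

If $\nu>1$, then $\bar q\le c_j\nu/(\nu-1)$. All prices are $\Theta(c)$, so failure is $\Theta(c^K)$. This is $O(c)$ because $K>1$.

If $\nu=1$, then (10) and (11) give $d_j(\bar q)\lesssim V_j(1)/\bar q$. By (9) and (13), $c_j/(\bar q-c_j)\gtrsim\bar q^{\,\kappa_j}$. Since $K=1+\kappa_j$, we obtain $\bar q^{\,K}\lesssim c$. Failure is $O(c)$ by (11). □

### C.4 Proof of Proposition 7

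Write $c$ for the common cost in the rescaled units. Equation (10) becomes $d_j(q)=\kappa q^{\kappa-1}\int_q^1y^{-\kappa}V_j(y)\,dy$, which is continuously differentiable on $(0,1)$. The first-order condition at a support point is

$$\frac{V_j(q)}{d_j(q)}=1+\frac c{\kappa(q-c)}.$$

For $w\ge1$ we have $V_j(qw)\ge w^{-(m-1)\kappa}V_j(q)$, with equality at the highest support point $\bar q$. Put $J(q)=\kappa\int_1^{1/q}w^{-m\kappa}dw$. By (10), every support point satisfies

$$J(q)\Big(1+\frac c{\kappa(q-c)}\Big)\le1,$$

with equality at $\bar q$. The left-hand side is strictly decreasing on $(c,1)$. So every support point equals $\bar q$, which is the unique root. Existence follows from Appendix A.2.

If $(m-1)\kappa<1$, then $\bar q$ stays bounded away from zero by Appendix C.3, and $J(\bar q)\to1$. Solving $J(q)=1$ and substituting into $\phi=q^{m\kappa}$ gives (7). □

## D Proof of Theorem 8

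Symmetric equilibria exist by Appendix A.2. Fix one. The buyer optimizes separately in each task class, so Lemma 2 applies to each class. Put $n=m-1$ and define

$$M=\mathbb E\prod_{i=1}^nT_i^{s/n},\qquad\sigma(y)=\mathbb P(p_j>y),\qquad B=\sup_{c\le y<1}(y-c)\sigma(y)^n.$$

A strictly lowest price below one wins every routine task. Each provider therefore earns at least $(1-\eta)B$.

If $B=0$, all prices equal $c$. If $B>0$, profits are positive, so prices are at most one by Lemma 2(d). In both cases,

$$\sigma(y)^n\le(B+c)/y\qquad(y>0).\tag{14}$$

**Bounding $B$.** Suppose $B>0$, and let $\bar q\in(c,1]$ be the top of the support.

There is no atom at $\bar q$. If there were, all providers would tie there with positive probability, and one of them would receive at most $1/m$ of the routine tasks in that tie. A slight price cut would win all of those tasks and, by Lemma 2(b), lose no other usage. That deviation would be profitable.

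Hence there are best responses $q\uparrow\bar q$ along which routine revenue tends to zero. Since $\sigma$ vanishes above $\bar q$, (14) gives $\sigma(y)^n\le(B+c)\bar q^{\,s-1}y^{-s}$ for all $y>0$. On non-routine tasks,

$$\mathbb P(p_iT_i>t\text{ for all }i\ne j)=\mathbb E\prod_{i\ne j}\sigma(t/T_i)\le M(B+c)\bar q^{\,s-1}t^{-s}.$$

By Lemma 2(d), revenue from these tasks at any $q\ge\bar q/2$ is at most $\eta M'(B+c)$, where $M'=M(4m+4)^s/(s-1)$. Therefore

$$(1-\eta)B\le\eta M'(B+c).$$

For $\eta\le\eta_0:=1/(1+2M')$, this implies $B\le c$.

**Bounding the Loss.** Let $s'=\min(s,m/n)>1$. By (14) and $\sigma\le1$, we have $\sigma(y)\le(2c/y)^{s'/m}$. Hölder's inequality, exchangeability, and $T_i\ge1$ give $\mathbb E\prod_{i=1}^mT_i^{s'/m}\le M$. In either task class it follows that $\mathbb P(Y>t)\le M(2c/t)^{s'}$. Lemma 2(a) yields

$$\mathbb EC(p)\le(m+1)\int_0^\infty\min\{1,M(2c/t)^{s'}\}\,dt=O(c).$$

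**The Gaussian Case.** The $\eta$-market's failure curve lies between $\eta F$ and $F$, and the same holds with any provider removed. It therefore inherits (P), (D), and (R) from Appendix B, with constants that depend on $\eta$. Theorem 1 gives (a).

For (b), the assumption on the marginals gives, for every $\varepsilon>0$ and some constant $A_\varepsilon$,

$$T_i\le(1+E_i)(1+1/\Lambda_i)\le A_\varepsilon(1+E_i)\exp\big((1+\varepsilon)Z_i^2/(2\kappa)\big).$$

The covariance matrix of $(Z_1,\dots,Z_n)$ has largest eigenvalue $1+(n-1)\rho$. So $M$ is finite whenever $s(1+\varepsilon)\big(1+(n-1)\rho\big)<n\kappa$. Under the inequality in (b), this holds for some $s>1$ and $\varepsilon>0$. □
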